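\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\xs}{x^{\star}}
\newcommand{\pen}{\mathrm{pen}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Sharp Rates for Adaptive and Robust Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ convex learning tasks with $n$ samples each. All but an $\varepsilon$ fraction have parameters near a common center, and the others may be unrelated or corrupted. We give two polynomial-time estimators that attain, up to constant factors and without knowing how related the tasks are, the minimax rates for the largest error over related tasks and for the mean squared error. Outliers cost each related task only $\varepsilon/\sqrt n$. This holds for every $\varepsilon$ bounded away from $1/2$, and for sub-Gaussian noise whose unknown law varies across tasks. We also prove that in general no single estimator attains both rates. This answers a question of Duan and Wang: their $\log m$ term is not a price of adaptation, but it is the exact price of being accurate on all related tasks at once.
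\end{abstract}

\section{Introduction}

Multi-task learning (MTL) fits models to several datasets together, so that similar tasks can share information. The learner rarely knows which tasks are similar, how similar they are, or whether every source can be trusted. This paper determines what that uncertainty costs.

We work in the framework of Duan and Wang \cite{DW}. Task $j\in[m]$ has $n$ samples $\{\xi_{ji}\}_{i=1}^n$, a convex loss $\ell_j$, and a target $\ts_j\in\RR^d$ that minimizes $F_j(\theta)=\EE\ell_j(\theta,\xi_{j1})$. The tasks are \emph{$(\varepsilon,\delta)$-related} if those in some set $S$ with $|S^c|\le\varepsilon m$ have targets within distance $\delta$ of one point. Let $\lambda\asymp\sqrt{(d+\log m)/n}$. The main theorem of \cite[Section 4.3]{DW} says that their vanilla ARMUL estimator satisfies
\begin{align}
\max_{j\in S}\|\widehat\theta_j-\ts_j\|&\lesssim\sqrt{\frac d{mn}}+\min\{\delta,\lambda\}+\varepsilon\lambda,\label{dw1}\\
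\frac1m\sum_{j=1}^m\|\widehat\theta_j-\ts_j\|^2&\lesssim\frac d{mn}+\min\{\delta^2,\lambda^2\}+\varepsilon\lambda^2,\label{dw2}
\end{align}
and has error $O(\lambda)$ on every task. It requires a sufficiently small $\varepsilon$, a Lipschitz Hessian, and $n\gtrsim d(\log n)(\log m)$.

Both bounds leave a gap. The outlier term in \eqref{dw1} exceeds the known lower bound $\varepsilon/\sqrt n$ by the factor $\sqrt{d+\log m}$. Tian, Li and Avella Medina \cite{TLA} recently removed the factor $\sqrt d$, obtaining optimality up to logarithms over a broad regime. The bound \eqref{dw2} matches the lower bound of \cite{DW} only up to $\log m$, and \cite[Section 2.2]{DW} asks whether adaptation forces this loss. We close both gaps up to constant factors.

\paragraph*{Main contributions}
\begin{itemize}
\item (Methodology) We construct a task-level score that is bounded and yet exactly unbiased, whatever the law of the noise. Combined with a spectral filter, it yields polynomial-time estimators for general convex losses.
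\item (Upper bounds) We replace $\varepsilon\lambda$ in \eqref{dw1} by $\varepsilon/\sqrt n$. Changing the last step of the method replaces the right side of \eqref{dw2} by
\[
\frac d{mn}+\min\Big\{\delta^2,\frac dn\Big\}+\varepsilon\,\frac{d+\log(e/\varepsilon)}n .
\]
We allow any $\varepsilon$ bounded away from $1/2$, assume no Lipschitz Hessian, and need only $n\gtrsim d+\log m$.
\item (Lower bounds) Both new rates are minimax optimal. Moreover, \eqref{dw2} is exactly the best mean squared error (MSE) available to an estimator that attains the optimal uniform rate.
\end{itemize}

\paragraph*{Related work}
The closest work is \cite{TLA}. It shows that ARMUL and many other regularized methods really do incur the error $\varepsilon\sqrt{d/n}$, so a better analysis of ARMUL could not give our result. Its own method runs gradient descent with a filter calibrated by within-task covariances, an idea that we also use. That paper works under its own heterogeneity and smoothness conditions, and also estimates the minimizer of the average risk, which we do not study. Our bounds have no logarithmic slack and hold throughout the range covered by \cite{DW}. Extensions of \cite{DW} to mixture models \cite{TWXF} and ill-conditioned regression \cite{Kim} retain a dimension-dependent outlier term.

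Corrupted tasks also appear in learning from untrusted batches \cite{QV} and in Byzantine-robust learning \cite{Yin}. Gradient descent with a robust aggregator is studied in \cite{Yin,PSBR}. The plan of filtering most directions and searching a subspace of logarithmic dimension comes from robust Gaussian estimation \cite{DKK,DKPP}. There the subspace is handled by medians, which are biased in our setting. Our replacement is built from the product that McLeish \cite{McL} used to prove central limit theorems. We have not seen it used as a robust score.

Our pilot estimator draws on list decoding \cite{CSV,DKKLT}, median-based selection \cite{HS} and min-max median comparisons \cite{LL}. Our MSE-optimal step uses a penalty of the type in \cite{BM,ABDJ}. A conflict between minimax estimation and avoiding false discoveries is known for sparse models \cite{SC}. Theorem \ref{thm-price} is a quantitative multi-task counterpart.

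\paragraph*{Outline}
Section \ref{sec-warm} introduces the score in one dimension. Section \ref{sec-method} defines the estimators, Section \ref{sec-theory} states the results, and Section \ref{sec-disc} lists what remains open. Proofs are in the appendices.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(b,r)$ for a closed ball, $P_E$ for projection onto a closed convex set $E$, and $\iota=\sqrt{-1}$. For $q=1,2$, let $\|X\|_{\psi_q}=\sup_{p\ge1}p^{-1/q}(\EE|X|^p)^{1/p}$. For a random vector we take the supremum over unit directions. The function $h(s)=s\log(em/s)$, with $h(0)=0$, is increasing and concave on $[0,m]$, where $s\le h(s)\le2\sqrt{sm}$. Unnumbered constants $C,c$ may change between occurrences. In upper bounds, all constants, including those hidden by $\lesssim$, depend only on the parameters $(\rho,L,M,\tau,\zeta)$ of Section \ref{sec-theory}.

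\section{Warm-up: a common mean under unknown noise}\label{sec-warm}

\subsection{Problem setup}

Let $d=1$, and suppose that the samples of all tasks in $S$ have mean $\bs$. The noise is bounded, but it may be skewed and may differ between tasks. We want to estimate $\bs$ with error $O(1/\sqrt{mn}+\varepsilon/\sqrt n)$.

The median of the task averages limits the influence of each outlier. However, skewness can give it a bias of order $1/n$, which does not shrink as $m$ grows. Clipping the averages at $\sqrt{\log m}$ standard errors, as ARMUL does, removes the bias but inflates the influence by the same factor. We need a score with bounded influence and no bias.

\subsection{A bounded and unbiased score}

For $\omega>0$ and $y\in\RR^n$, define
\begin{equation}\label{psi}
\Psi(y)=\frac1\omega\,\mathrm{Im}\prod_{i=1}^n(1+\iota\omega y_i)
=\sum_i y_i-\omega^2\sum_{i_1<i_2<i_3}y_{i_1}y_{i_2}y_{i_3}+\cdots .
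\end{equation}
The next lemma is proved in Appendix \ref{app-warm}.

\begin{lemma}[Product score]\label{lem-score}
Let $0<\omega\le1/A$ and $\|y\|,\|y'\|\le A$. Put $u=y-y'$. Then
\begin{align}
|\Psi(y)|&\le2/\omega,\label{s1}\\
|\Psi(y)-\Psi(y')|&\le2|\mathbf 1^\top u|+2\|u\|,\label{s2}\\
|\Psi(y)-\Psi(y')-\mathbf 1^\top u|&\le2\omega\big(|\mathbf 1^\top y'|+\|u\|_1+2A\big)\|u\|_1.\label{s3}
\end{align}
If $Y\in\RR^n$ has independent centered entries and $\EE\|Y\|^2\le A^2$, then $\EE\Psi(Y)=0$ and $\EE\Psi(Y)^2\le e/\omega^2$.
\end{lemma}

To see why this helps, take $y_i=(\theta-\xi_{ji})/\sqrt n$ and discard tasks with $\|y\|>A$. At $\theta=\bs$, the average score of the related tasks is centered, with fluctuations of order $1/\sqrt m$. Outliers shift the average by $O(\varepsilon)$. For small $\omega$, its slope near $\bs$ has order $\sqrt n$. These are the three ingredients of the desired rate. The score oscillates farther from $\bs$, so we will need a pilot estimate with error $O(1/\sqrt n)$.

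\section{Methodologies}\label{sec-method}

Let $f_j(\theta)=n^{-1}\sum_i\ell_j(\theta,\xi_{ji})$ be the observed empirical loss. Let $\widetilde\theta_j$ be a minimizer of $f_j$, or $0$ if none exists. We compute a pilot estimate of the center, refine it, and then decide which tasks should use it. For a confidence parameter $t\ge1$, set
\[
\pen(s)=\frac{sd+h(s)}n,\qquad \lambda=\sqrt{C_3\,\frac{d+\log(em)+t}n}.
\]
The numbers $C_1,C_3,\eta,\alpha,K,R,A,\gamma,\omega$ are constants, fixed in that order in the proofs. None depends on $\varepsilon$ or $\delta$.

\subsection{A spectral filter}

Let $\Lambda_k(W)$ be the average of the $k$ largest eigenvalues of a symmetric matrix $W$. Given symmetric matrices $\{W_j\}_{j\in J}$, an integer $k<d$ and a price $\Gamma>0$, the routine $\mathrm{Filter}(\{W_j\}_{j\in J},k,\Gamma)$ solves the convex program
\begin{equation}\label{filter}
\min_{w\in[0,1]^J}\Big\{\Lambda_k\Big(\sum_{j\in J}w_jW_j\Big)+\Gamma\sum_{j\in J}(1-w_j)\Big\}
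\end{equation}
to additive accuracy $\alpha^2\Gamma$. It returns $w$ and the span $E$ of $k$ leading eigenvectors of $\sum_jw_jW_j$. If $k\ge d$, it returns $w=0$ and $E=\RR^d$.

\subsection{Pilot estimation}

The routine $\mathrm{Halve}(b,r)$ is designed to halve the radius of a ball known to contain the center. It starts from $\mathcal L_0=\{b\}$ and builds lists $\mathcal L_1,\dots,\mathcal L_K$. For each $\theta\in\mathcal L_l$:
\begin{enumerate}
\item Get $E$ from $\mathrm{Filter}(\{\nabla f_j(\theta)\nabla f_j(\theta)^\top\}_{j\in[m]},\lceil\alpha^{-4}\rceil,\alpha^2r^2)$.
\item For each $g$ in an $\alpha r$-net of $E\cap B(0,3C_1r)$, add $P_{B(b,r)}(\theta-\eta g)$ to $\mathcal L_{l+1}$.
\end{enumerate}
The output is a solution of
\begin{equation}\label{tour}
\min_{\theta\in\mathcal L_K}\ \max_{\theta'\in\mathcal L_K}\ \mathop{\mathrm{median}}_{j\in[m]}\,\{f_j(\theta)-f_j(\theta')\}.
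\end{equation}

Among balls centered at one of the $\widetilde\theta_j$ and containing more than half of them, take a smallest one and call its center $b^0$. Set $b^{l+1}=\mathrm{Halve}(b^l,6\lambda2^{-l})$ as long as $6\lambda2^{-l}\ge n^{-1/2}$. The last iterate is the pilot $\widetilde\beta$.

\subsection{Refinement}

At a point $\theta$, write $g_{ji}=\nabla\ell_j(\theta,\xi_{ji})$ and define
\begin{equation}\label{stats}
x_j=\frac1{\sqrt n}\sum_ig_{ji},\quad V_j=\frac1n\sum_ig_{ji}g_{ji}^\top,\quad U_j=x_jx_j^\top-V_j,\quad y_j(v)=\Big(\frac{\langle g_{ji},v\rangle}{\sqrt n}\Big)_{i=1}^n .
\end{equation}
Thus $\mathbf 1^\top y_j(v)=\langle x_j,v\rangle$ and $\|y_j(v)\|^2=v^\top V_jv$. At $\theta=\ts_j$, the matrix $U_j$ of an uncorrupted task has mean zero whatever the noise covariance. Let $k=\lceil\log(em)\rceil$.
\begin{enumerate}
\item Set $J=\{j:\|V_j\|\le A^2\}$ and $(w,E)=\mathrm{Filter}(\{U_j\}_{j\in J},k,\gamma)$.
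\item With a $1/2$-net $\mathcal N$ of the unit sphere of $E$, compute
\[
g_E\in\argmin_{g\in E}\max_{v\in\mathcal N}\Big|\langle g,v\rangle-\frac1m\sum_{j\in J}\Psi(y_j(v))\Big|.
\]
\item Set $\widehat g(\theta)=g_E+P_{E^\perp}\big(m^{-1}\sum_{j\in J}w_jx_j\big)$.
\end{enumerate}
Starting from $\widetilde\beta$, perform $\lceil C\log(em)\rceil$ updates
\begin{equation}\label{gd}
\theta\leftarrow P_{B(\widetilde\beta,R/\sqrt n)}\big(\theta-\eta\,\widehat g(\theta)/\sqrt n\big),
\end{equation}
and call the result $\widehat\beta$.

\subsection{Personalization}

We use one rule for uniform accuracy and another for the MSE:
\[
\widehat\theta_j=\begin{cases}\widehat\beta,&\|\widetilde\theta_j-\widehat\beta\|\le2\lambda,\\ \widetilde\theta_j,&\text{otherwise},\end{cases}
\qquad\qquad
\check\theta_j=\begin{cases}\widehat\beta,&j\notin\widehat T,\\ \widetilde\theta_j,&j\in\widehat T,\end{cases}
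\]
where
\begin{equation}\label{select}
\widehat T\in\argmin_{T\subseteq[m]}\Big\{\sum_{j\notin T}\|\widetilde\theta_j-\widehat\beta\|^2+4C_3\,\pen(|T|)\Big\}.
\end{equation}

\subsection{Implementations}

Program \eqref{filter} is a semidefinite program, and \eqref{select} is solved by sorting. The lists $\mathcal L_l$ have constant size. Normalizing the points of a grid gives a net with $|\mathcal N|\le e^{O(k)}$, which is polynomial in $m$. So $g_E$ solves a linear program of polynomial size. Given the single-task minimizers and access to losses and gradients, the method therefore runs in polynomial time when $(\rho,L,M,\tau,\zeta)$ are fixed. The list sizes grow quickly with these parameters, and we make no claim of practical speed.

\section{Theoretical analysis}\label{sec-theory}

\subsection{Problem setup}

The $m$ datasets are drawn independently, each with $n$ i.i.d.\ samples. The datasets outside a set $H\subseteq[m]$ are then replaced by arbitrary ones of the same size, which may depend on all the samples. The case $H=[m]$ means no corruption. The first two assumptions concern the original samples.

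\begin{assumption}[Regularity]\label{as1}
Each $\ell_j(\cdot,\xi)$ is convex and twice differentiable. There are $\rho,L,M>0$ such that $\rho I\preceq\nabla^2F_j\preceq LI$ on $B(\ts_j,M)$ for every $j$.
\end{assumption}

\begin{assumption}[Concentration]\label{as2}
For every $j$, every $\theta\in B(\ts_j,M)$ and every unit vector $v$,
\[
\|\nabla\ell_j(\ts_j,\xi_{j1})\|_{\psi_2}\le1,\qquad
\big\|v^\top\big(\nabla^2\ell_j(\theta,\xi_{j1})-\EE\nabla^2\ell_j(\theta,\xi_{j1})\big)v\big\|_{\psi_1}\le\tau^2 .
\]
\end{assumption}

These are the assumptions of \cite{DW} without the Lipschitz condition on the Hessian, so they cover the mean estimation, linear regression and logistic regression examples given there. A general gradient scale $\sigma$ reduces to $1$ by passing to $\sigma^{-2}\ell_j(\sigma\theta,\xi)$, which only changes $M$ to $M/\sigma$.

\begin{assumption}[Task relatedness]\label{as3}
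There are a non-random set $S\subseteq H$ and a non-random $\bs\in\RR^d$ with $|S^c|\le\varepsilon m$ and $\max_{j\in S}\|\ts_j-\bs\|\le\delta$, where $\varepsilon\in[0,1]$.
\end{assumption}

We write $\delta_j=\|\ts_j-\bs\|$ and $\bar\delta=(m^{-1}\sum_{j\in S}\delta_j^2)^{1/2}\le\delta$.

\subsection{Adaptivity and robustness}

Our main result is proved in Appendix \ref{app-main}, from the deterministic results of Appendix \ref{app-det}.

\begin{theorem}[Adaptivity and robustness]\label{thm-main}
Let Assumptions \ref{as1}--\ref{as3} hold and fix $\zeta\in(0,1/4]$. There are constants $C_0,C$ such that if $t\ge1$ and $n\ge C_0(d+\log m+t)$, the following hold with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(i)] If $\varepsilon\le1/2-\zeta$, then
\begin{align}
\|\widehat\beta-\bs\|&\le C\bigg(\sqrt{\frac{d+t}{mn}}+\bar\delta+\frac\varepsilon{\sqrt n}\bigg),\label{center}\\
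\max_{j\in S}\|\widehat\theta_j-\ts_j\|&\le C\bigg(\sqrt{\frac{d+t}{mn}}+\min\{\delta,\lambda\}+\frac\varepsilon{\sqrt n}\bigg).\label{unif}
\end{align}
\item[(ii)] For every $\varepsilon$ and every $j\in H$,
\[
\|\widehat\theta_j-\ts_j\|\le\min\{\delta_j+\|\widehat\beta-\bs\|,\,3\lambda\},\qquad\|\check\theta_j-\ts_j\|\le C\lambda .
\]
\item[(iii)] For every $\varepsilon$,
\begin{equation}\label{mse}
\frac1m\sum_{j\in H}\|\check\theta_j-\ts_j\|^2\le C\bigg(\frac{d+t}{mn}+\min\Big\{\bar\delta^2,\frac dn\Big\}+\varepsilon\,\frac{d+\log(e/\varepsilon)}n\bigg).
\end{equation}
\end{enumerate}
\end{theorem}

Squaring and averaging (i) and (ii) shows that $\widehat\theta$ also satisfies \eqref{dw2} when $H=[m]$ and $t$ is constant. Thus it meets all three error bounds of \cite{DW}. Excess risk bounds follow from $F_j(\theta)-F_j(\ts_j)\le L\|\theta-\ts_j\|^2/2$ on $B(\ts_j,M)$.

\begin{itemize}
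\item (Robustness) Take $\delta=0$ and $m\ge d$. Even with $49\%$ of the tasks corrupted, all related tasks are estimated to within $O(1/\sqrt n)$. For constant $\varepsilon$, \eqref{dw1} gives only the single-task rate $\sqrt{(d+\log m)/n}$.
\item (Outlier fraction) The threshold $1/2$ cannot be reached. Split $m$ univariate Gaussian tasks into equal halves with means $0$ and $c\sqrt{(\log m)/n}$. Either half could serve as $S$, so \eqref{unif} would recover the partition exactly for large $m$. Fano's inequality forbids this when $c$ is small.
\item (Sample size) A bound like (ii) requires $n\gtrsim d+\log m$. In linear regression, an unrelated target is not determined by $n<d$ samples. If the covariate vanishes with probability $1/2$ and $n\le\log_2m$, then with constant probability some task has no informative sample.
\end{itemize}

An adversary may also choose \emph{which} tasks to corrupt after seeing the data.

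\begin{theorem}[Data-dependent outliers]\label{thm-strong}
Allow $S$ and $\bs$ in Assumption \ref{as3} to depend on the data. Then Theorem \ref{thm-main} holds with $\varepsilon/\sqrt n$ in (i) replaced by $\varepsilon\sqrt{\log(e/\varepsilon)/n}$. If the refinement uses $k=d$, at a cost exponential in $d$, then Theorem \ref{thm-main} holds unchanged.
\end{theorem}

\subsection{Minimax lower bounds}

Consider the Gaussian model $\xi_{ji}\sim N(\ts_j,I_d)$ with $\ell_j(\theta,\xi)=\|\theta-\xi\|^2/2$. Throughout this subsection $\varepsilon m$ is an integer and $\delta\ge0$. The proofs are in Appendices \ref{app-lower} and \ref{app-price}.

\begin{theorem}[Minimax lower bounds]\label{thm-lower}
There is a universal $c>0$ such that the following hold for every estimator $\{\bar\theta_j\}_{j=1}^m$.
\begin{enumerate}
\item[(i)] If $\varepsilon<1/2$, then on some instance satisfying Assumption \ref{as3}, with probability at least $c$,
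\[
\max_{j\in S}\|\bar\theta_j-\ts_j\|\ge c\bigg(\sqrt{\frac d{mn}}+\min\bigg\{\delta,\sqrt{\frac{d+\log m}n}\bigg\}+\frac\varepsilon{\sqrt n}\bigg).
\]
\item[(ii)] On some uncorrupted $(\varepsilon,\delta)$-related instance, with probability at least $c$,
\[
\frac1m\sum_{j=1}^m\|\bar\theta_j-\ts_j\|^2\ge c\bigg(\frac d{mn}+\min\Big\{\delta^2,\frac dn\Big\}+\varepsilon\,\frac{d+\log(e/\varepsilon)}n\bigg).
\]
\end{enumerate}
\end{theorem}

Apart from the logarithmic terms, which come from a standard Fano argument, these bounds are known \cite{DW,CGR,TLA}. They show that \eqref{unif} and \eqref{mse} are optimal for constant $t$. Hence adapting to $(\varepsilon,\delta)$ costs only a constant factor under either loss. The next result explains why we use two estimators.

\begin{theorem}[Price of uniform accuracy]\label{thm-price}
For every $K_0\ge1$ there is $c>0$ with the following property. Suppose that on every uncorrupted $(1/4,0)$-related instance,
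\begin{equation}\label{hyp}
\PP\Big(\max_{j\in S}\|\bar\theta_j-\ts_j\|\le K_0\big(\sqrt{d/(mn)}+1/\sqrt n\big)\Big)\ge0.9 .
\end{equation}
Then for every $(\varepsilon,\delta)$ there is an uncorrupted $(\varepsilon,\delta)$-related instance on which, with probability at least $c$,
\[
\frac1m\sum_{j=1}^m\|\bar\theta_j-\ts_j\|^2\ge c\bigg(\frac d{mn}+\min\Big\{\delta^2,\frac{d+\log m}n\Big\}+\varepsilon\,\frac{d+\log m}n\bigg).
\]
\end{theorem}

The bound \eqref{unif} with $t=3$ implies \eqref{hyp}. So $\widehat\theta$ has the best MSE rate among estimators with its uniform guarantee. When $d\gtrsim\log m$, it is minimax under both losses. When $d=o(\log m)$, no estimator is minimax under both losses for all $(\varepsilon,\delta)$.

\section{Discussions}\label{sec-disc}

We have found the minimax rates for tasks that share a center, under two losses, and the cost of asking for both guarantees together. Several questions remain. Our tuning constants depend on the regularity parameters, and a practical data-driven version would be useful. We have not treated unequal sample sizes, or clustered and low-rank structures. For data-dependent outlier sets, our polynomial-time bound loses a factor $\sqrt{\log(e/\varepsilon)}$ in one term. Statistical query bounds for Gaussian means \cite{DKS} suggest that this loss is computational, but we do not prove it.

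\appendix

\section{Deterministic analysis}\label{app-det}

Put
\[
a=\sqrt{(d+t)/m},\qquad r_0=(mn)^{-1/2},\qquad c_1=\rho/32,\qquad C_1=128L .
\]
We always assume $n\ge C_0(d+\log m+t)$. The constant $C_0$ is chosen last, so any fixed multiple of $\sqrt{(d+\log m+t)/n}$ may be assumed to be at most $M/8$.

For every $j\in[m]$, let $\xs_j,V^\star_j,U^\star_j,y^\star_j(v)$ be the quantities \eqref{stats} computed at $\ts_j$ from the \emph{original} samples. From the same samples, define the nonnegative convex function
\[
D_j(u)=\frac1n\sum_{i=1}^n\big[\ell_j(\ts_j+u,\xi_{ji})-\ell_j(\ts_j,\xi_{ji})-\langle\nabla\ell_j(\ts_j,\xi_{ji}),u\rangle\big].
\]
For $j\in H$ we have $\nabla f_j(\theta)=\xs_j/\sqrt n+\nabla D_j(\theta-\ts_j)$.

\begin{definition}[Regularity]\label{def-reg}
The original samples are regular, with constants $C_2$ and $A_0\ge2$, if the following hold.
\begin{enumerate}
\item[(R1)] For all $j$ and $\|u\|\le M/8$, $D_j(u)\le C_1(\|u\|+r_0)^2$. If also $\|u\|\ge r_0$, then $D_j(u)\ge c_1\|u\|^2$.
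\item[(R2)] For all $j$, $\|u\|\le M/8$ and unit $v$,
\[
\frac1n\sum_i\big|\langle\nabla\ell_j(\ts_j+u,\xi_{ji})-\nabla\ell_j(\ts_j,\xi_{ji}),v\rangle\big|\le C_1(\|u\|+r_0).
\]
\item[(R3)] For all $T\subseteq[m]$, $q\in[d]$ and orthogonal projections $P$ of rank $q$,
\[
\sum_{j\in T}\|P\xs_j\|^2\le C_2\big[q(d+|T|)+h(|T|)+t\big].
\]
\item[(R4)] $\max_j\|V^\star_j\|\le A_0^2$.
\end{enumerate}
\end{definition}

In Appendices \ref{app-det}, \ref{app-detproof} and \ref{app-tech} we assume regular samples and Assumption \ref{as3}, where $S$ and $\bs$ may depend on the data. We first record two consequences. By (R3) with $q=1$,
\begin{equation}\label{second}
\sum_{j=1}^m\langle\xs_j,v\rangle^2\lesssim m(1+a^2)\qquad\text{for all unit }v .
\end{equation}
Next, take $q=\min\{d,|T|\}$ and a projection whose range contains $\{\xs_j\}_{j\in T}$. This gives $n^{-1}\sum_{j\in T}\|\xs_j\|^2\lesssim\pen(|T|)+t/n$. In particular, $r=r_0+\|\xs_j\|/(c_1\sqrt n)$ is at most $M/8$. For $j\in H$ and $\|u\|=r$, (R1) gives $f_j(\ts_j+u)>f_j(\ts_j)$. By convexity, $f_j$ has a minimizer and all its minimizers lie in $B(\ts_j,r)$. We can therefore fix $C_3$ so that
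\begin{equation}\label{local}
\sum_{j\in T\cap H}\|\widetilde\theta_j-\ts_j\|^2\le C_3\big[\pen(|T|)+t/n\big]\quad\text{for all }T\subseteq[m].
\end{equation}
Taking singletons shows that $\|\widetilde\theta_j-\ts_j\|\le\lambda$ for $j\in H$.

\begin{theorem}[Pilot]\label{thm-pilot}
If $\varepsilon\le1/2-\zeta$, then $\|\widetilde\beta-\bs\|\lesssim(1+a)/\sqrt n+\bar\delta$.
\end{theorem}

For $G\subseteq[m]$, define
\[
\nu_1(G)=\sup_{\|v\|=1}\Big|\frac1m\sum_{j\in G}\Psi(y^\star_j(v))\Big|,\qquad
\nu_2(G)=\Big\|\frac1m\sum_{j\in G}\xs_j\Big\|,\qquad
\nu_3(G)=\Big\|\frac1m\sum_{j\in G}U^\star_j\Big\|.
\]

\begin{theorem}[Refinement]\label{thm-refine}
Let $G=\{j\in S:\delta_j\le n^{-1/2}\}$ and $\varepsilon_1=\varepsilon+n\bar\delta^2$. Suppose that $\varepsilon\le1/2-\zeta$, $a\le1$ and $\varepsilon_1\le1/2$. For $k=\lceil\log(em)\rceil$ or $k=d$,
\[
\sqrt n\,\|\widehat\beta-\bs\|\lesssim\sqrt n\,\bar\delta+a+\varepsilon_1+\nu_1(G)+\big(\nu_2(G)+\sqrt{\varepsilon_1\nu_3(G)}\big)\mathbf 1\{k<d\}.
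\]
\end{theorem}

\begin{theorem}[Personalization]\label{thm-pers}
For $j\in H$, we have $\|\widehat\theta_j-\ts_j\|\le\min\{\|\widehat\beta-\ts_j\|,3\lambda\}$ and $\|\check\theta_j-\ts_j\|\lesssim\lambda$. For every $T$ with $H^c\subseteq T\subseteq[m]$,
\begin{equation}\label{oracle}
\sum_{j\in H}\|\check\theta_j-\ts_j\|^2\lesssim\sum_{j\notin T}\|\widehat\beta-\ts_j\|^2+\pen(|T|)+\frac tn .
\end{equation}
\end{theorem}

\section{Proofs of deterministic results}\label{app-detproof}

For $G\subseteq S$, write $p_G(\theta)=m^{-1}\sum_{j\in G}\nabla D_j(\theta-\ts_j)$. The step size $\eta$ and the contraction factor $\varrho<1$ are those of Lemma \ref{lem-descent}.

\subsection{Proof of Theorem \ref{thm-pilot}}

Let $\delta'=\bar\delta\sqrt{2/\zeta}$, $G=\{j\in S:\delta_j\le\delta'\}$ and $\chi=(1+a)/\sqrt n+\delta'$. Markov's inequality gives $|G|\ge(1+\zeta)m/2$. We have $\delta'+r_0\le\chi$, and by \eqref{second},
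\begin{equation}\label{pnoise}
\sum_{j\in G}\langle\nabla f_j(\ts_j),v\rangle^2\lesssim m\chi^2\qquad\text{for all unit }v .
\end{equation}

\begin{claim}\label{claim-halve}
Let $\alpha\le1/3$ be a sufficiently small constant, and let $\varrho^K\le\alpha$. If $\|b-\bs\|\le r$ and $\chi/\alpha^2\le r\le6\lambda$, then $\|\mathrm{Halve}(b,r)-\bs\|\le r/2$.
\end{claim}

\begin{proof}[\bf Proof of Claim \ref{claim-halve}]
Constants in this proof do not depend on $\alpha$ or $K$. For $\theta\in B(b,r)$ and $j\in G$, we have $\|\theta-\ts_j\|+r_0\le3r\le M/8$. By (R2), both $\|\nabla D_j(\theta-\ts_j)\|$ and $\|p_G(\theta)\|$ are at most $3C_1r$.

\medskip\noindent{\bf Step 1.} We show that $\|P_{E^\perp}p_G(\theta)\|\lesssim\alpha r$. This is trivial unless $q=\lceil\alpha^{-4}\rceil<d$. Let $W_j=\nabla f_j(\theta)\nabla f_j(\theta)^\top$. For $j\in G$,
\[
W_j\preceq2\nabla f_j(\ts_j)\nabla f_j(\ts_j)^\top+2\nabla D_j(\theta-\ts_j)\nabla D_j(\theta-\ts_j)^\top .
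\]
Apply \eqref{pnoise} to the first part. For the second, use $\Lambda_q(W)\le\mathrm{tr}(W)/q$ for $W\succeq0$. This gives
\[
\Lambda_q\Big(\sum_{j\in G}W_j\Big)\lesssim m\Big(\chi^2+\frac{r^2}q\Big)\lesssim m\alpha^4r^2,\qquad\Big\|\sum_{j\in G}W_j\Big\|\lesssim mr^2 .
\]
All $W_j$ are positive semidefinite, so Lemma \ref{lem-filter} applies with $\Gamma=\alpha^2r^2$ and $\kappa=C\alpha^2m$. For unit $v\in E^\perp$ it yields
\[
\sum_{j\in G}(1-w_j)\lesssim\alpha^2m,\qquad\sum_{j\in G}w_j\langle\nabla f_j(\theta),v\rangle^2\lesssim m\alpha^2r^2 .
\]
Split $1=w_j+(1-w_j)$ and apply Cauchy--Schwarz to each part to get $|\sum_{j\in G}\langle\nabla f_j(\theta),v\rangle|\lesssim m\alpha r$. By \eqref{pnoise}, $\|\sum_{j\in G}\nabla f_j(\ts_j)\|\lesssim m\chi\le m\alpha r$. Subtracting proves the assertion.

\medskip\noindent{\bf Step 2.} By Step 1, some net point $g$ satisfies $\|g-p_G(\theta)\|\lesssim\alpha r$. Projection onto $B(b,r)$ does not increase the distance to $\bs$. By Lemma \ref{lem-descent}, each $\theta\in\mathcal L_l$ therefore has a successor within $\varrho\|\theta-\bs\|+C\alpha r$ of $\bs$. Hence some $\theta^\circ\in\mathcal L_K$ satisfies $\|\theta^\circ-\bs\|\lesssim\alpha r$.

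\medskip\noindent{\bf Step 3.} For $\theta,\theta'\in B(b,r)$ and $j\in G$,
\[
f_j(\theta)-f_j(\theta')=D_j(\theta-\ts_j)-D_j(\theta'-\ts_j)+\langle\nabla f_j(\ts_j),\theta-\theta'\rangle .
\]
By \eqref{pnoise} and Markov's inequality, the last term exceeds $C\chi r$ in absolute value for fewer than $\zeta m/2$ indices. Also $\chi r\le\alpha^2r^2$. By (R1), more than $m/2$ indices then satisfy
\[
\frac{c_1}2\|\theta-\bs\|^2-C\|\theta'-\bs\|^2-C\alpha^2r^2\le f_j(\theta)-f_j(\theta')\le C\|\theta-\bs\|^2+C\alpha^2r^2 .
\]
The median obeys the same bounds. The upper bound at $\theta=\theta^\circ$ shows that the optimal value of \eqref{tour} is $O(\alpha^2r^2)$. The lower bound at $\theta'=\theta^\circ$ then places any solution within $C\alpha r$ of $\bs$. Choose $\alpha$ so that $C\alpha\le1/2$.
\end{proof}

We return to the theorem. The points $\{\widetilde\theta_j\}_{j\in G}$ form a majority and lie in $B(\bs,\lambda+\delta')$. So the ball defining $b^0$ has radius at most $2(\lambda+\delta')$ and contains one of them. This gives $\|b^0-\bs\|\le3(\lambda+\delta')$.

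Round $l$ moves the iterate by at most $6\lambda2^{-l}$. Let $l$ be the first index with $6\lambda2^{-l}<\chi/\alpha^2$. If $l=0$, then $\|\widetilde\beta-\bs\|\le15\lambda+3\delta'\lesssim\chi$. Otherwise $\delta'\le\chi\le\lambda$, so $\|b^0-\bs\|\le6\lambda$. Rounds $0,\dots,l-1$ are all executed, and Claim \ref{claim-halve} gives $\|b^l-\bs\|\le6\lambda2^{-l}$ by induction. The later rounds add at most twice this amount. Hence $\|\widetilde\beta-\bs\|\le3\chi/\alpha^2$. \qed

\subsection{Proof of Theorem \ref{thm-refine}}

Write $\nu_i=\nu_i(G)$. Markov's inequality gives $|G^c|\le\varepsilon_1m\le m/2$. Since $a\le1$ and $\sqrt n\,\bar\delta\le1$, Theorem \ref{thm-pilot} lets us fix $R$ so that $\bs\in B(\widetilde\beta,R/\sqrt n)$. Set $A=A_0+C_1(2R+2)$, and let $\omega\le1/A$ be chosen later.

Fix any $\theta\in B(\widetilde\beta,R/\sqrt n)$. For $j\in G$, put $\Delta_j=C_1\sqrt n(\|\theta-\ts_j\|+r_0)\le A-A_0$. By (R2),
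\begin{equation}\label{l1}
\|y_j(v)-y^\star_j(v)\|_1\le\Delta_j\qquad\text{for all unit }v .
\end{equation}
Hence $\|x_j-\xs_j\|\le\Delta_j$, and (R4) gives $G\subseteq J$. Define
\[
\Delta=\Big(\frac1m\sum_{j\in G}\Delta_j^2\Big)^{1/2}\le C_1\sqrt n\,(\|\theta-\bs\|+\bar\delta+r_0),\qquad
\bar g=\frac1m\sum_{j\in G}(x_j-\xs_j)=\sqrt n\,p_G(\theta).
\]
By \eqref{second} and Cauchy--Schwarz, there is a constant $C_4$, independent of $\omega$, such that
\begin{equation}\label{cs}
\frac1m\sum_{j\in G}\big(|\langle\xs_j,v\rangle|+3A\big)\Delta_j\le C_4\Delta\qquad\text{for all unit }v .
\end{equation}

\medskip\noindent{\bf Step 1: the error in $E$.} Apply \eqref{s1} on $J\setminus G$, and \eqref{s3} with \eqref{l1} on $G$. By \eqref{cs}, every unit $v$ satisfies
\[
\Big|\frac1m\sum_{j\in J}\Psi(y_j(v))-\langle\bar g,v\rangle\Big|\le\frac{2\varepsilon_1}\omega+\nu_1+2C_4\omega\Delta .
\]
The point $P_E\bar g$ is feasible in the program defining $g_E$. Also $\|g\|\le2\max_{v\in\mathcal N}|\langle g,v\rangle|$ for $g\in E$. Therefore
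\begin{equation}\label{inside}
\|g_E-P_E\bar g\|\le8\varepsilon_1/\omega+4\nu_1+8C_4\omega\Delta .
\end{equation}

\medskip\noindent{\bf Step 2: the filter keeps most of $G$.} Steps 2 and 3 are needed only when $k<d$, in which case $k\ge\log(em)$. For $j\in G$,
\[
U_j\preceq x_jx_j^\top\preceq2\xs_jx_j^{\star\top}+2A^2I .
\]
Let $u\in[0,1]^G$ have sum $s$. A $u$-weighted sum of nonnegative numbers is at most the sum of the $\lceil s\rceil$ largest ones. Since $h(\lceil s\rceil)\le k\lceil s\rceil$, (R3) with $q=k$ gives
\[
\Lambda_k\Big(\sum_{j\in G}u_jU_j\Big)\le\frac\gamma2(d+t+s)
\]
for a constant $\gamma$, which we now fix. Lemma \ref{lem-filter} applies with $\kappa=(d+t)/2$ and gives $\sum_{j\in G}(1-w_j)\le2ma^2$. Now use (R3) with $q=1$ and $h(s)\le2\sqrt{sm}$, followed by Cauchy--Schwarz. Since $a\le1$, every unit $v$ satisfies
\begin{equation}\label{removed}
\sum_{j\in G}(1-w_j)\langle x_j,v\rangle^2\lesssim ma,\qquad\Big|\sum_{j\in G}(1-w_j)\langle x_j,v\rangle\Big|\lesssim ma .
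\end{equation}

\medskip\noindent{\bf Step 3: the error in $E^\perp$.} We have $v^\top U_jv=(\mathbf 1^\top y_j(v))^2-\|y_j(v)\|^2$. So for $j\in G$ and unit $v$, \eqref{l1} gives
\[
|v^\top(U_j-U^\star_j)v|\le(2|\langle\xs_j,v\rangle|+3A)\Delta_j .
\]
By \eqref{cs}, $\|\sum_{j\in G}U_j\|\le m(\nu_3+2C_4\Delta)$. For unit $v\in E^\perp$, the definition of $J$ yields
\begin{align*}
\sum_{j\in J\setminus G}w_j\langle x_j,v\rangle^2
&\le A^2\varepsilon_1m+\sum_{j\in J}w_jv^\top U_jv-\sum_{j\in G}v^\top U_jv+\sum_{j\in G}(1-w_j)v^\top U_jv\\
&\lesssim m(\varepsilon_1+a+\nu_3+\Delta).
\end{align*}
Here we bounded the sum over $J$ by Lemma \ref{lem-filter} and the last sum by \eqref{removed}. Next,
\[
\sum_{j\in J}w_jx_j-m\bar g=\sum_{j\in G}\xs_j-\sum_{j\in G}(1-w_j)x_j+\sum_{j\in J\setminus G}w_jx_j .
\]
Apply Cauchy--Schwarz to the last sum, which has at most $\varepsilon_1m$ terms. We obtain
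\begin{equation}\label{outside}
\|P_{E^\perp}(\widehat g(\theta)-\bar g)\|\lesssim\nu_2+a+\sqrt{\varepsilon_1(\varepsilon_1+a+\nu_3+\Delta)} .
\end{equation}

\medskip\noindent{\bf Step 4: contraction.} Let $Q$ be the right side of the bound in the theorem. Combine \eqref{inside}, \eqref{outside} and $C\sqrt{\varepsilon_1\Delta}\le\omega\Delta+C^2\varepsilon_1/\omega$. For a constant $C_\omega$ that may depend on $\omega$,
\[
\|\widehat g(\theta)-\bar g\|\le(8C_4+1)\omega\Delta+C_\omega Q .
\]
Fix $\omega\le1/A$ with $\eta(8C_4+1)C_1\omega\le(1-\varrho)/2$. By Lemma \ref{lem-descent} and $r_0\le a/\sqrt n$, the update \eqref{gd} sends $\theta$ to a point within
\[
\frac{1+\varrho}2\|\theta-\bs\|+\frac{CQ}{\sqrt n}
\]
of $\bs$. This holds for every $\theta$ in the ball. After $\lceil C\log(em)\rceil$ updates, the initial error $R/\sqrt n$ contributes at most $r_0$. \qed

\subsection{Proof of Theorem \ref{thm-pers}}

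Write $e_j=\|\widetilde\theta_j-\ts_j\|$, $b_j=\|\widehat\beta-\ts_j\|$ and $\phi_j=\|\widetilde\theta_j-\widehat\beta\|$. Let $j\in H$, so that $e_j\le\lambda$. If $\phi_j\le2\lambda$, the error of $\widehat\theta_j$ is $b_j\le3\lambda$. Otherwise it is $e_j\le\lambda<b_j$.

If $j\in\widehat T$, the error of $\check\theta_j$ is $e_j$. If $j\notin\widehat T$, compare $\widehat T$ with $\widehat T\cup\{j\}$ in \eqref{select}. Concavity of $h$ gives $\phi_j^2\le4C_3\pen(1)\le4\lambda^2$, so $b_j\le3\lambda$.

Let $Q$ be the right side of \eqref{oracle}. Since $\widehat T\setminus T\subseteq H$, optimality of $\widehat T$ and \eqref{local} give
\begin{align*}
\sum_{j\in T\setminus\widehat T}\phi_j^2+4C_3\pen(|\widehat T|)
&\le\sum_{j\in\widehat T\setminus T}\phi_j^2+4C_3\pen(|T|)\\
&\le2\sum_{j\notin T}b_j^2+2C_3\Big[\pen(|\widehat T|)+\frac tn\Big]+4C_3\pen(|T|).
\end{align*}
Thus $\sum_{j\in T\setminus\widehat T}\phi_j^2+\pen(|\widehat T|)\lesssim Q$. The left side of \eqref{oracle} is at most
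\[
\sum_{j\in\widehat T\cap H}e_j^2+\sum_{j\notin T}b_j^2+2\sum_{j\in T\setminus\widehat T}\phi_j^2+2\sum_{j\in T\cap H}e_j^2,
\]
which is $O(Q)$ by \eqref{local}. \qed

\section{Proofs of Section \ref{sec-warm}}\label{app-warm}

\begin{proof}[\bf Proof of Lemma \ref{lem-score}]
Let $\Pi(y)=\prod_i(1+\iota\omega y_i)$. On $B(0,A)$ we have $|\Pi(y)|^2=\prod_i(1+\omega^2y_i^2)\le e$. So $|\Pi|\le2$ there, which proves \eqref{s1}. The derivative of $\Pi$ at $z\in B(0,A)$ in direction $u$ is
\[
\partial_u\Pi(z)=\iota\omega\,\Pi(z)\,(\mathbf 1^\top u-\mathcal R),\qquad
\mathcal R=\sum_i\frac{\iota\omega z_iu_i}{1+\iota\omega z_i},\qquad|\mathcal R|\le\omega A\|u\| .
\]
Hence $\partial_u\Psi(z)=\mathrm{Re}[\Pi(z)(\mathbf 1^\top u-\mathcal R)]$. Integrating from $y'$ to $y$ gives \eqref{s2}.

Integrating $\partial_z\Pi$ from $0$ to $z$ gives $|\Pi(z)-1|\le2\omega(|\mathbf 1^\top z|+A)$. Therefore
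\[
|\partial_u\Psi(z)-\mathbf 1^\top u|\le|\Pi(z)-1|\,|\mathbf 1^\top u|+2|\mathcal R|\le2\omega(|\mathbf 1^\top z|+2A)\|u\|_1 .
\]
On the segment from $y'$ to $y$ we have $|\mathbf 1^\top z|\le|\mathbf 1^\top y'|+\|u\|_1$, and \eqref{s3} follows.

Finally, independence gives $\EE\Pi(Y)=1$ and $\EE|\Pi(Y)|^2=\prod_i(1+\omega^2\EE Y_i^2)\le e$.
\end{proof}

\section{Proofs of Section \ref{sec-theory}}

\subsection{Concentration}

We use four standard facts \cite[Chapters 2, 4 and 8]{Ver}, where $u\ge0$.
\begin{itemize}
\item (Nets) Any subset of the unit ball of an $N$-dimensional normed space has an $s$-net of size at most $(1+2/s)^N$.
\item (Hoeffding) Independent centered variables satisfy $\|\sum_iX_i\|_{\psi_2}^2\le C\sum_i\|X_i\|_{\psi_2}^2$.
\item (Bernstein) If $X_1,\dots,X_N$ are independent and centered with $\|X_i\|_{\psi_1}\le1$, then $|\sum_iX_i|\le C(\sqrt{Nu}+u)$ with probability at least $1-2e^{-u}$.
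\item (Dudley) If a continuous process on the unit ball of $\RR^d$ has $Z(0)=0$ and $\|Z(v)-Z(v')\|_{\psi_2}\le\|v-v'\|$, then $\sup|Z|\le C\sqrt{d+u}$ with probability at least $1-2e^{-u}$.
\end{itemize}

\begin{lemma}\label{lem-conc}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $G_0\subseteq[m]$ be non-random. With probability at least $1-e^{-t}$, the samples are regular with universal constants $C_2,A_0$ and, if $a\le1$, also $\nu_1(G_0)+\nu_2(G_0)+\nu_3(G_0)\lesssim a$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem-conc}]
By convexity, $\EE\nabla\ell_j(\ts_j,\xi_{j1})=\nabla F_j(\ts_j)=0$. So the $\xs_j$ are independent and centered, with $\|\xs_j\|_{\psi_2}\le C$. Each of the four steps below fails with probability at most $e^{-t}/4$.

\medskip\noindent{\bf Step 1: (R1) and (R2).} Let $\mathcal M$ be an $s_1$-net of the unit sphere, with $s_1=\rho/(3072L)$. Consider the $O(\log(emn))$ dyadic radii $r=2^{-l}M\ge r_0/2$, $l\ge0$. For unit $v$, $D_j(rv)$ is an average of $n$ i.i.d.\ copies of
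\[
r^2\int_0^1(1-s)\,v^\top\nabla^2\ell_j(\ts_j+srv,\xi_{j1})\,v\,ds .
\]
This variable has mean $F_j(\ts_j+rv)-F_j(\ts_j)\in[\rho r^2/2,Lr^2/2]$, and its centered $\psi_1$-norm is at most $\tau^2r^2/2$. By Bernstein's inequality,
\begin{equation}\label{netb}
\rho r^2/4\le D_j(rv)\le Lr^2
\end{equation}
with probability at least $1-2e^{-cn}$. For large $C_0$, a union bound covers all $j$, all these radii and all $v\in\mathcal M$.

The convex hull of $\mathcal M$ contains $B(0,1/2)$, so $D_j\le Lr^2$ on $B(0,r/2)$. Taking the smallest available $r\ge2\|u\|$ gives
\[
D_j(u)\le16L(\|u\|+r_0)^2\qquad\text{for }\|u\|\le M/2 .
\]
Any nonnegative differentiable convex function $\varphi$ satisfies $|\langle\nabla\varphi(u),w\rangle|\le\varphi(u+w)+\varphi(u-w)$. Apply this to each summand of $D_j$ with $w=(\|u\|+r_0)v$, and average. The result is (R2) with $C_1=128L$. In particular, $\|\nabla D_j(u)\|\le C_1(\|u\|+r_0)$.

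Now let $r_0\le\|u\|\le M/8$, and take the dyadic $r\in(\|u\|/2,\|u\|]$. Then $D_j$ is $3C_1r$-Lipschitz on $B(0,r)$. It is also nondecreasing along rays from $0$. By \eqref{netb},
\[
D_j(u)\ge D_j(ru/\|u\|)\ge\rho r^2/4-3C_1s_1r^2=\rho r^2/8\ge c_1\|u\|^2 .
\]

\medskip\noindent{\bf Step 2: (R3).} Fix $q$ and $T$ with $|T|=s\ge1$. For every projection $P$ of rank $q$,
\[
\Big(\sum_{j\in T}\|P\xs_j\|^2\Big)^{1/2}\le\sup\Big\{\sum_{j\in T}\langle Qw_j,\xs_j\rangle:\ Q\in\RR^{d\times q},\ \|Q\|\le1,\ \sum_{j\in T}\|w_j\|^2\le1\Big\}.
\]
The form is bilinear in $Q$ and $(w_j)$. Its supremum is thus at most twice its maximum over $1/4$-nets of the two unit balls, which give at most $9^{q(d+s)}$ pairs. For each pair the sum has $\psi_2$-norm at most $C$. There are at most $e^{h(s)}$ sets of size $s$. For large $C_2$, (R3) therefore fails for the given $(q,s)$ with probability at most $e^{-q-s-t}/4$. Sum over $q$ and $s$.

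\medskip\noindent{\bf Step 3: (R4).} Since $n\ge d$, Bernstein's inequality on a $1/4$-net gives $\PP(\|V^\star_j\|>A_0^2)\le e^{-n}$ for a large $A_0$. Take a union bound over $j$.

\medskip\noindent{\bf Step 4: the three sums.} For unit $v$, the variables $v^\top U^\star_jv$ are independent and centered, with bounded $\psi_1$-norm. So are the $\langle\xs_j,v\rangle$. Bernstein's inequality on a $1/4$-net gives $\nu_2(G_0)+\nu_3(G_0)\lesssim a+a^2\le2a$.

Let $Z_j(v)=\Psi(y^\star_j(v))\mathbf 1\{\|V^\star_j\|\le A_0^2\}$ for $\|v\|\le1$. The entries of $y^\star_j(v)$ are independent and centered, with $\EE\|y^\star_j(v)\|^2\le2\le A^2$. By Lemma \ref{lem-score}, Step 3 and Cauchy--Schwarz,
\[
|\EE Z_j(v)|=\big|\EE\big[\Psi(y^\star_j(v))\mathbf 1\{\|V^\star_j\|>A_0^2\}\big]\big|\le2\omega^{-1}e^{-n/2}\lesssim m^{-1/2}\le a .
\]
By \eqref{s2}, $|Z_j(v)-Z_j(v')|\le2|\langle\xs_j,v-v'\rangle|+2A_0\|v-v'\|$. Hence the process $\sum_{j\in G_0}(Z_j-\EE Z_j)$ vanishes at $0$ and has increments of $\psi_2$-norm at most $C\sqrt m\|v-v'\|$. Dudley's inequality bounds its supremum by $Cma$. Under (R4) all indicators equal one, so $\nu_1(G_0)\lesssim a$.
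\end{proof}

\subsection{Proofs of Theorems \ref{thm-main} and \ref{thm-strong}}\label{app-main}

Let $G$ and $\varepsilon_1$ be as in Theorem \ref{thm-refine}.

\begin{proof}[\bf Proof of Theorem \ref{thm-main}]
Work on the event of Lemma \ref{lem-conc} with $G_0=G$, and first let $\varepsilon\le1/2-\zeta$. If $a\le1$ and $\varepsilon_1\le1/2$, then $\varepsilon_1\le\varepsilon+\sqrt n\,\bar\delta$, and Theorem \ref{thm-refine} gives \eqref{center}. Otherwise $a+\varepsilon+\sqrt n\,\bar\delta\ge1/4$. Then \eqref{center} follows from Theorem \ref{thm-pilot} and $\|\widehat\beta-\widetilde\beta\|\le R/\sqrt n$.

Theorem \ref{thm-pers} gives (ii) for every $\varepsilon$. Together with \eqref{center}, this gives \eqref{unif}.

For (iii), taking $T=[m]$ in \eqref{oracle} bounds the left side of \eqref{mse} by $C[d/n+t/(mn)]$. This suffices if $\varepsilon>1/4$ or $\bar\delta^2>d/n$. In the remaining case take $T=S^c$, and use \eqref{center} together with
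\[
\frac1m\sum_{j\in S}\|\widehat\beta-\ts_j\|^2\le2\|\widehat\beta-\bs\|^2+2\bar\delta^2,\qquad
\frac{\pen(|S^c|)}m\le\varepsilon\,\frac{d+\log(e/\varepsilon)}n .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-strong}]
Use Lemma \ref{lem-conc} with $G_0=[m]$. Only the case $a\le1$, $\varepsilon_1\le1/2$ of \eqref{center} needs a new argument. We subtract the at most $\varepsilon_1m$ terms indexed by $G^c$. By \eqref{s1} and (R4), $\nu_1(G)\lesssim a+\varepsilon_1$. This settles the case $k=d$.

By (R3), $\|\sum_{j\notin G}\xs_jx_j^{\star\top}\|\lesssim m[a^2+\varepsilon_1\log(e/\varepsilon_1)]$. With Cauchy--Schwarz and (R4), this gives
\[
\nu_2(G)\lesssim a+\varepsilon_1\sqrt{\log(e/\varepsilon_1)},\qquad\nu_3(G)\lesssim a+\varepsilon_1\log(e/\varepsilon_1).
\]
Insert these in Theorem \ref{thm-refine} and use $\varepsilon_1\sqrt{\log(e/\varepsilon_1)}\lesssim\varepsilon\sqrt{\log(e/\varepsilon)}+\sqrt n\,\bar\delta$. The bound \eqref{mse} is unaffected, since $\varepsilon^2\log(e/\varepsilon)\le\varepsilon$.
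\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}\label{app-lower}

It suffices to obtain each term on a separate instance. The minimax theorem of \cite[Section 4.3]{DW} states that every estimator has MSE at least
\begin{equation}\label{dwlower}
c\big(d/(mn)+\min\{\delta^2,d/n\}+\varepsilon d/n\big)
\end{equation}
with probability at least $c$ on some uncorrupted $(\varepsilon,\delta)$-related Gaussian instance. With $\varepsilon=0$, it also bounds the squared maximum error over $S=[m]$. Three terms remain. Fix a unit vector $v_0$.

\medskip\noindent{\bf The logarithmic terms.} Take $s$ disjoint blocks of $q\ge4$ tasks. Independently in each block, give one uniformly chosen task the mean $\mu v_0$, where $n\mu^2\le(\log q)/4$. All other means are zero.

Guess the chosen task in a block by maximizing $\langle\bar\theta_j,v_0\rangle$. The pairwise Kullback--Leibler divergences within a block equal $n\mu^2$. By Fano's inequality, each guess is wrong with probability at least $1-(n\mu^2+\log2)/\log q\ge1/4$. Since there are $s$ guesses, at least $s/8$ are wrong with probability at least $1/7$. A wrong guess forces an error of at least $\mu/2$ on some task in that block.

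For (i), take $s=1$, $q=m$, $S=[m]$ and $\mu=\min\{\delta,\sqrt{(\log m)/(4n)}\}$. For (ii) with $0<\varepsilon\le1/4$, take $s=\varepsilon m$, $q=\lfloor1/\varepsilon\rfloor$ and $n\mu^2=(\log q)/4$. When $m<4$ or $\varepsilon>1/4$, respectively, the term is already covered by \eqref{dwlower}.

\medskip\noindent{\bf The term $\varepsilon/\sqrt n$.} We use the argument of \cite{CGR}. Let $\varepsilon>0$, and let $P_0,P_1$ be the laws of one dataset with mean $0$ and $\mu v_0$, where $\mu=\varepsilon/(4\sqrt n)$. By Pinsker's inequality, their total variation distance $\pi$ is at most $\varepsilon/8$. With $Q_0=(P_1-P_0)_+/\pi$ and $Q_1=(P_0-P_1)_+/\pi$, we have $P_0+\pi Q_0=P_1+\pi Q_1$.

Under hypothesis $l\in\{0,1\}$, draw each dataset from $P_l$ and independently replace it by a draw from $Q_l$ with probability $\pi/(1+\pi)$. Let $S$ index the datasets that are kept. The observations have the same law under both hypotheses, and $|S^c|\le\varepsilon m$ with probability at least $7/8$ by Markov's inequality.

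If $|S^c|\le\varepsilon m<m/2$ and all errors on $S$ are below $\mu/2$, a majority vote of the $\bar\theta_j$ identifies $l$. Under one hypothesis that vote fails with probability at least $1/2$. So with probability at least $3/8$, we have $|S^c|\le\varepsilon m$ and some error on $S$ is at least $\mu/2$. Conditioning on $S$ gives an instance with non-random $S$. \qed

\subsection{Proof of Theorem \ref{thm-price}}\label{app-price}

\begin{claim}\label{claim-price}
There is a universal $s_0$ with the following property. Suppose that \eqref{hyp} holds, $d\le m$, $s_0/m\le\varepsilon'\le1/4$ and $4K_0<\sqrt n\,\mu\le\sqrt{\log m}/5$. Then there is an instance with all means in $\{0,\mu v_0\}$, at most $\varepsilon'm$ of them nonzero, on which the MSE is at least $\varepsilon'\mu^2/32$ with probability at least $1/2$.
\end{claim}

\begin{proof}[\bf Proof of Claim \ref{claim-price}]
Independently give each task the mean $\mu v_0$ with probability $\varepsilon'/2$, and the mean $0$ otherwise. Let $T$ be the set of tasks with nonzero mean, and let $\bar T=\{j:\langle\bar\theta_j,v_0\rangle\ge\mu/2\}$. By Chebyshev's inequality, $\varepsilon'm/4\le|T|\le\varepsilon'm$ with probability at least $1-8/s_0$. Given such a $T$, \eqref{hyp} shows that $\bar T\subseteq T$ with probability at least $0.9$.

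Let $X_j=n^{-1/2}\sum_i\langle\xi_{ji},v_0\rangle$. With probability at least $1-1/m$, all $X_j$ are at most $\sqrt n\,\mu+2\sqrt{\log m}$. This event depends only on the data. On it, every likelihood ratio satisfies
\[
\exp(\sqrt n\,\mu X_j-n\mu^2/2)\le m^{1/50+2/5}\le\sqrt m .
\]
Given such data, the events $\{j\notin T\}$ are independent, and each has probability at least $1/(1+\varepsilon'\sqrt m)$. Consequently
\[
\PP\big(\bar T\subseteq T,\ |\bar T|\ge\varepsilon'm/8\big)\le\frac1m+\exp\Big(-\frac{\varepsilon'm}{8(1+\varepsilon'\sqrt m)}\Big)\le\frac1m+e^{-\min\{\varepsilon'm,\sqrt m\}/16}.
\]
For large $s_0$, we thus have $\varepsilon'm/4\le|T|\le\varepsilon'm$ and $|\bar T|<\varepsilon'm/8$ with probability at least $1/2$. Then at least $\varepsilon'm/8$ tasks have error at least $\mu/2$. Condition on $T$ to finish.
\end{proof}

Let $C'=\max\{(20K_0)^2,\log(4s_0)\}$. If $\log m\le C'd$, the theorem follows from \eqref{dwlower}. Otherwise $d\le m$, $m\ge4s_0$, and $\mu_0=\sqrt{(\log m)/n}/5$ exceeds $4K_0/\sqrt n$. In view of \eqref{dwlower}, it remains to obtain the terms $\varepsilon\mu_0^2$ and $\min\{\delta^2,\mu_0^2\}$.

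For the first term, if $\varepsilon m\ge s_0$, apply Claim \ref{claim-price} with $\varepsilon'=\min\{\varepsilon,1/4\}$ and $\mu=\mu_0$. If $1\le\varepsilon m<s_0$, then $\log(e/\varepsilon)\gtrsim\log m$, and Theorem \ref{thm-lower}(ii) applies.

The second term is covered by \eqref{dwlower} if $\delta\le4K_0/\sqrt n$. Otherwise apply Claim \ref{claim-price} with $\varepsilon'=1/4$ and $\mu=\min\{\delta,\mu_0\}$. The resulting instance is $(0,\delta)$-related, and hence $(\varepsilon,\delta)$-related. \qed

\section{Technical lemmas}\label{app-tech}

\begin{lemma}\label{lem-filter}
Let $(w,E)=\mathrm{Filter}(\{W_j\}_{j\in J},k,\Gamma)$ with $k<d$. Suppose that $G\subseteq J$ and $\kappa\ge\alpha^2$ satisfy
\[
\Lambda_k\Big(\sum_{j\in G}u_jW_j\Big)\le\Gamma\Big(\kappa+\frac12\sum_{j\in G}u_j\Big)\qquad\text{for all }u\in[0,1]^G .
\]
Then $\sum_{j\in G}(1-w_j)\le4\kappa$, and every unit $v\in E^\perp$ satisfies
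\[
\sum_{j\in J}w_jv^\top W_jv\le\Lambda_k\Big(\sum_{j\in G}W_j\Big)+\Gamma(|J\setminus G|+\kappa).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem-filter}]
By Ky Fan's principle, $\Lambda_k(W)$ is the maximum of $\mathrm{tr}(PW)/k$ over orthogonal projections $P$ of rank $k$. So $\Lambda_k$ is subadditive and monotone. Let $\Phi$ be the objective in \eqref{filter}, and let $s=\sum_{j\in G}(1-w_j)$. Obtain $w'$ from $w$ by raising the weights on $G$ to one. Then
\[
\Phi(w)-\Gamma\kappa\le\Phi(w')\le\Phi(w)+\Gamma(\kappa+s/2)-\Gamma s,
\]
so $s\le4\kappa$. For unit $v\in E^\perp$, the quadratic form in the statement is at most $\Lambda_k(\sum_jw_jW_j)$. This is at most $\Phi(w)\le\Phi(\mathbf 1_G)+\Gamma\kappa$, which is the claimed bound.
\end{proof}

\begin{lemma}\label{lem-descent}
Let $\eta=c_1/(16C_1^2)$ and $\varrho=(1-\eta c_1/8)^{1/2}$. Suppose that $G\subseteq S$, $|G|\ge m/2$ and $\|\theta-\ts_j\|\le M/8$ for all $j\in G$. Then
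\[
\|\theta-\eta p_G(\theta)-\bs\|\le\varrho\|\theta-\bs\|+C(\bar\delta+r_0).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem-descent}]
Let $u=\theta-\bs$ and $u_j=\theta-\ts_j$. By convexity, (R1) and (R2),
\[
\langle\nabla D_j(u_j),u_j\rangle\ge D_j(u_j)\ge c_1(\|u_j\|^2-r_0^2),\qquad\|\nabla D_j(u_j)\|\le C_1(\|u\|+\delta_j+r_0).
\]
Since $\|u-u_j\|=\delta_j$, it follows that $\langle\nabla D_j(u_j),u\rangle\ge c_1\|u\|^2/4-C(\delta_j^2+r_0^2)$. Summing over $G$ and dividing by $m$ gives
\[
\langle p_G(\theta),u\rangle\ge c_1\|u\|^2/8-C(\bar\delta+r_0)^2,\qquad\|p_G(\theta)\|\le C_1(\|u\|+\bar\delta+r_0).
\]
Hence $\|u-\eta p_G(\theta)\|^2\le(1-\eta c_1/4+2\eta^2C_1^2)\|u\|^2+C(\bar\delta+r_0)^2$. The coefficient of $\|u\|^2$ equals $\varrho^2$.
\end{proof}

\end{document}
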